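\documentclass[a4paper,11pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\def\d{\partial}
\def\E{{\mathbb E}}
\def\PP{{\mathbb P}}
\def\bx{\mathbf{x}}
\def\by{\mathbf{y}}
\def\bm{\mathbf{m}}
\def\Scal{{\mathcal S}}
\def\Dcal{{\mathcal D}}
\def\Ecal{{\mathcal E}}
\def\Ncal{{\mathcal N}}
\def\eps{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\pmat}{pm}

\begin{document}

\title{Cycles of logarithmic length determine the error of Belief Propagation for matchings at all temperatures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For matchings, loop calculus writes the ratio $Z$ between the partition function and its Bethe approximation as a signed sum with exponentially many terms. We show that the simplest terms, the cycles of logarithmic length, determine $\ln Z$ up to a polylogarithmic factor and a polynomially small additive error. This holds on every bipartite graph for which the edge beliefs of belief propagation (BP) lie in a fixed compact subinterval of $(0,1/2)$. No assumption is made on girth, expansion or temperature, and perfect matchings are included. The same cycles bound the total squared error of the BP marginals. In particular, on every $d$-regular bipartite graph with $d\geq 3$, the logarithm of the ratio between the number of perfect matchings and Schrijver's bound is, up to a polylogarithmic factor, $\sum_{k=O(\ln n)}c_k(d-1)^{-k}$, where $c_k$ is the number of cycles of length $k$. The proof combines a determinantal entropy bound with a random revelation of alternating paths.
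\end{abstract}

\section{Introduction}

Belief propagation (BP) computes the marginals of a graphical model on a tree \cite{pearl}. On a graph with cycles, its fixed points are the stationary points of the Bethe free entropy \cite{yfw}. Two questions then arise: does the algorithm converge, and how far is its answer from the truth?

For matchings, Lelarge \cite{lel14} showed that BP converges on every graph at every positive temperature, and that it maximizes the Bethe free entropy, which is concave. For the second question he gave an exact formula, based on the loop calculus of Chertkov and Chernyak \cite{cc} (see \cite{wc} for permanents). The ratio $Z$ between the partition function and its Bethe approximation is a sum over all subgraphs with no vertex of degree one. He suggested that a few significant loops could be used in place of the full sum. However, the terms have both signs, and rigorous truncations of loop expansions such as \cite{midha} assume that they decay fast enough. We will make no such assumption.

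We first recall what is known about $Z$ for a bipartite graph with $n$ vertices. We have $Z\geq 1$, by Schrijver \cite{sch} and Gurvits \cite{gur} for perfect matchings and by \cite{lel17} at positive temperature. For perfect matchings, Anari and Rezaei \cite{ar} proved $\ln Z\leq (n/4)\ln 2$. Dong and Jain \cite{dj} improved this to $(n/g)\ln 2$ for graphs of girth $g$, which is optimal in terms of the girth alone. For regular graphs of growing girth, $\ln Z=o(n)$ was shown earlier in \cite{acfk}. In the other direction, Csikv\'ari \cite{csi} showed that a cycle of bounded length in a vertex-transitive graph forces $\ln Z$ to be of order $n$. Deterministic algorithms which beat the worst case of the Bethe approximation were found recently \cite{ana,np,dj2,klm}. These results do not give the order of magnitude of $\ln Z$ on a given graph, except when it is linear in $n$.

Our main contribution is to find this order of magnitude, up to polylogarithmic factors, when the beliefs lie in a fixed compact subinterval of $(0,1/2)$. It is the sum of the terms of the loop series indexed by cycles of length $O(\ln n)$, which can be computed from the output of BP in polynomial time. For example, consider a regular bipartite graph of fixed degree at least three, with no more cycles of logarithmic length than a random one. Then Schrijver's bound gives its number of perfect matchings within a factor $\exp((\ln n)^{O(1)})$, whereas the girth bound cannot give better than $\exp(O(n/\ln n))$. Our second contribution is that the same sum bounds the error of the marginals. Both results are uniform in the temperature, and the proofs do not use correlation decay.

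The upper bound has three steps. First, the entropy of any random matching exceeds its Bethe entropy by at most the expected weight of the loops of an alternating random walk. This walk is a weighted form of the one in \cite{gkk}, and the step rests on an identity found by Niazadeh, Paes Leme and Schneider \cite{nps1,nps2} in the study of Bernoulli factories. Second, long loops are bounded for every matching by a spectral argument. Third, short loops can have a large weight only if many alternating paths are much more likely than BP predicts. We reveal a sparse random set of such paths. This costs less information than it removes Bethe entropy, and the first step, applied to the conditional law, shows that this cannot happen often. Revealing random variables is a classical device \cite{mon}, and the loss of Bethe entropy under conditioning is also central in \cite{dj}. For the lower bound we integrate an identity of Heilmann and Lieb \cite{hl} along a ray, as in \cite{csi}, and compare three random walks.

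Section \ref{sec:setting} recalls the loop series, Section \ref{sec:main} contains the main results and Section \ref{sec:reg} applies them to regular graphs. We conclude in Section \ref{sec:conc}. All proofs are in Appendix \ref{sec:proofs}.

\section{Results}

\subsection{Beliefs and the loop series}\label{sec:setting}

Let $G=(V=U\cup W,E)$ be a simple bipartite graph with $n$ vertices, none of them isolated. We write $\d v$ for the set of edges at $v$ and $p_v(\bx)=1-\sum_{e\in\d v}x_e$. The fractional matching polytope $FM(G)$ is defined by $x_e\geq0$ and $p_v(\bx)\geq 0$. The Bethe entropy is
\[
S^B(\bx)=\sum_{e}\big(-x_e\ln x_e+(1-x_e)\ln(1-x_e)\big)-\sum_v p_v(\bx)\ln p_v(\bx).
\]
Given activities $z_e>0$, the Gibbs measure gives a matching $M$ a probability proportional to $\prod_{e\in M}z_e$. The beliefs $\bx$ computed by BP maximize the Bethe free entropy $\sum_e x_e\ln z_e+S^B(\bx)$, and they satisfy
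\[
x_e(1-x_e)=z_e\,p_u(\bx)p_v(\bx)\qquad\mbox{for } e=uv,
\]
see \cite{lel14}, where all the $z_e$ are equal. We use this relation to parametrize the model by its beliefs. Let
\begin{equation}\label{def:Z}
\omega_\bx(M)=\prod_{e\in M}x_e(1-x_e)\prod_{v\ \mathrm{unmatched}}p_v(\bx),
\qquad
Z(\bx)=\frac{\sum_M\omega_\bx(M)}{\prod_e(1-x_e)}.
\end{equation}
By substitution, the Gibbs measure is the law $\mu_\bx$ proportional to $\omega_\bx$, and $Z(\bx)$ is the partition function divided by its Bethe approximation. These definitions extend to every $\bx\in FM(G)$ with $0<x_e<1$, which allows zero temperature. When all the $p_v(\bx)$ vanish, $\mu_\bx$ is a law on perfect matchings and $Z(\bx)$ is the ratio of a permanent to its Bethe permanent \cite{von}.

Let $\beta_e=x_e/(1-x_e)$ and $\beta(F)=\prod_{e\in F}\beta_e$. Theorem 3 of \cite{lel14} reads
\[
Z(\bx)=1+\sum_{\emptyset\neq F\subset E}\beta(F)\prod_{v:\,d_F(v)\geq1}\big(1-d_F(v)\big),
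\]
where $d_F(v)$ is the degree of $v$ in $F$. The contribution of the simple cycles $C$ of length at most $\ell$ is
\[
\Lambda_\ell(\bx)=\sum_{C:\,|C|\leq\ell}\beta(C).
\]

\subsection{The error of BP}\label{sec:main}

Our assumption on the beliefs is
\begin{equation}\label{hyp}
\eta\leq x_e\leq \tfrac12-\eta\qquad\mbox{for all }e\in E.
\end{equation}
It implies that the degrees are at most $1/\eta$. It puts no lower bound on the $p_v(\bx)$.

\begin{theorem}\label{th1}
For every $\eta>0$ there is a constant $K$ such that, for every bipartite graph $G$, every $\bx\in FM(G)$ satisfying (\ref{hyp}) and every integer $\ell\geq2$,
\[
\frac{\Lambda_\ell(\bx)}{2400\,\ell^2}\ \leq\ \ln Z(\bx)\ \leq\ \ell^K\left(\Lambda_\ell(\bx)+ne^{-\ell/K}\right).
\]
\end{theorem}

\begin{theorem}\label{th2}
Under the same assumptions,
\[
\sum_{e\in E}\big(\mu_\bx(e\in M)-x_e\big)^2\ \leq\ \ell^K\left(\Lambda_\ell(\bx)+ne^{-\ell/K}\right).
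\]
\end{theorem}

When $\ell$ is a large multiple of $\ln n$, the additive term is smaller than any prescribed power of $1/n$, and $\Lambda_\ell(\bx)$ can be computed by enumeration in polynomial time. Hence BP comes with a deterministic certificate of accuracy, which for $\ln Z$ is tight on every such instance up to a polylogarithmic factor and this additive term.

\begin{example}
The value $1/2$ in (\ref{hyp}) cannot be reached. For a disjoint union of cycles of length $\sqrt n$ with $x_e=1/2$, we have $\Lambda_\ell=0$ for $\ell<\sqrt n$, while $\ln Z=\sqrt n\ln 2$.
\end{example}

\begin{example}
For unrestricted beliefs, even the sum over all cycles does not control $\ln Z$ in this way. Take $k$ squares $u_iw_iu_i'w_i'$, with belief $1-s$ on $u_i'w_i'$ and $s$ on the other three edges. Join them cyclically by edges $w_iu_{i+1}$ of belief $1-2s$. The perfect matchings inside the squares give $Z\geq(1-s)^{-k}$. The cycles have total weight $ks^2/(1-s)^2+((1-2s)/(1-s))^k$. For $s=k^{-1/2}$ this is bounded, while $\ln Z\geq\sqrt k$.
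\end{example}

\subsection{Regular graphs}\label{sec:reg}

Let $G$ be $d$-regular, with $\pmat(G)$ perfect matchings and $c_k$ cycles of length $k$. For $x_e=1/d$, the law $\mu_\bx$ is uniform on perfect matchings, and
\[
Z=\pmat(G)\left(\frac{d^{d-2}}{(d-1)^{d-1}}\right)^{n/2},\qquad
\Lambda_\ell=\sum_{k\leq\ell}\frac{c_k}{(d-1)^k}.
\]
Schrijver's theorem \cite{sch} is the inequality $Z\geq1$.

\begin{corollary}\label{cor}
For every $d\geq3$ there are constants $K_0$ and $K$ such that every $d$-regular bipartite graph satisfies the following.
\begin{itemize}
\item[(i)] For $\ell=\lceil K_0\ln n\rceil$, we have $(\ln n)^{-K}\Lambda_\ell\leq\ln Z\leq(\ln n)^K\Lambda_\ell$.
\item[(ii)] If the girth is $g$, then $\ln Z\leq n\,g^K(d-1)^{-g/2}$.
\end{itemize}
Both upper bounds also hold for $\sum_e(\PP(e\in M)-1/d)^2$, where $M$ is a uniform perfect matching.
\end{corollary}

\section{Conclusion}\label{sec:conc}

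Under (\ref{hyp}), the cycles of logarithmic length give the order of magnitude of the logarithm of the whole loop series, and they bound the error of the marginals, uniformly in the temperature. We did not try to optimize the power of $\ell$, and we do not know whether the sum over all cycles gives $\ln Z$ within a constant factor. We also leave open the removal of the condition $x_e\geq\eta$, which would allow unbounded degrees, and the case of non-bipartite graphs.

\section{Appendix: Proofs}\label{sec:proofs}

\subsection{An entropy bound}

Let $\by$ be an interior point of $FM(G)$. The tangent plane to $S^B$ at $\by$ is
\[
T_\by(\bm)=\sum_e\big(-m_e\ln y_e+(1-m_e)\ln(1-y_e)\big)-\sum_vp_v(\bm)\ln p_v(\by).
\]
If $M$ is a random matching with edge marginals $\bm$, then
\begin{equation}\label{eq:T}
T_\by(\bm)=-\E\ln\omega_\by(M)+\sum_e\ln(1-y_e).
\end{equation}

Fix a matching $M$ and write $e(v)$ for its edge at $v$. Define a matrix $P=P^\by_M$, indexed by the matched vertices of $U$, by
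\[
P(u,u')=\frac{y_{uw'}}{1-y_{e(u)}}
\]
if $u'\neq u$ and the partner $w'$ of $u'$ is a neighbor of $u$. The other entries are zero. Thus $P$ describes a walk which alternates between a random edge and an edge of $M$. Its row sums are less than one. With $\pi(u)=1-y_{e(u)}$, we have
\begin{equation}\label{eq:pi}
(\pi P)(u')\leq\pi(u')-p_{w'}(\by).
\end{equation}
The total weight of the loops of this walk is
\[
L_\by(M)=\sum_{k\geq1}\frac{\tr P^k}{k}=-\ln\det(I-P).
\]

\begin{lemma}\label{lem:ent}
Every random matching $M$ with marginals $\bm$ has entropy
\[
H(M)\leq T_\by(\bm)+\E L_\by(M).
\]
\end{lemma}

\begin{proof}
Let $F(\by)=\sum_M\omega_\by(M)\det(I-P^\by_M)$ and let $\mu^0$ be the law proportional to the summand. By (\ref{eq:T}) and the non-negativity of the relative entropy with respect to $\mu^0$, it suffices to prove that
\begin{equation}\label{eq:F}
F(\by)\leq\prod_e(1-y_e).
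\end{equation}

We first show that $\mu^0$ has marginals $\by$. This is the identity of \cite{nps1,nps2}, and we include a proof in our setting. Add a vertex $o$, joined to each $v\in V$ by an edge with $y_{vo}=p_v(\by)$. Extend $M$ to $\bar M$ by adding $e(v)=vo$ for each unmatched $v$. Orient the edges outside $\bar M$ as $U\to W$, $U\to o$ or $o\to W$, with weight $y_e$. Give the edges of $\bar M$ the opposite orientation and the weight $1-y_e$. Incoming and outgoing weights agree at each $v\in V$, hence also at $o$. By the matrix-tree theorem, the total weight $\tau(M)$ of the spanning trees directed towards a root does not depend on the root. With root $o$ we find
\[
\tau(M)=\det(I-P)\prod_{v\in V}(1-y_{e(v)}).
\]
Hence $\mu^0(M)$ is proportional to $b(M)\tau(M)$, where $b(M)=\prod_{e\in\bar M}y_e\prod_{e\notin\bar M}(1-y_e)$.

Fix $e\in E$, root the trees at the tail of $e$ and add the arc $e$. We obtain all the spanning subgraphs with out-degrees one and a unique cycle, which contains $e$. Reversing this cycle gives such a subgraph for another matching, in which the status of $e$ has changed. Each edge $f$ of the cycle contributes $y_f(1-y_f)$ to the product of $b$ and of the weight of the subgraph, both before and after the reversal. Therefore $(1-y_e)\mu^0(e\in M)=y_e\mu^0(e\notin M)$, as claimed.

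Given $M$, let each matched $u\in U$ independently point to an edge $f\in\d u\setminus e(u)$ with probability $y_f/(1-y_{e(u)})$, and to nothing otherwise. By the matrix-tree theorem, $\det(I-P)$ is the probability that $M$ and the pointers form no cycle. So $F(\by)$ is the sum, over acyclic configurations, of
\[
\prod_{e\in M}y_e\prod_{\mathrm{pointers}\ f}y_f\prod_{u\in U\ \mathrm{without\ pointer}}p_u(\by)\prod_{w\in W\ \mathrm{unmatched}}p_w(\by).
\]
Let $s_u$ be the probability that $u$ has no pointer under these weights. Replace $\by$ by $t\by$ and differentiate. Since the marginals are $\by$, the contributions of the first and last products cancel, and
\[
\frac{d}{dt}\ln F(t\by)\Big|_{t=1}=\sum_{u\in U}\Big(1-\frac{s_u}{p_u(\by)}\Big).
\]
Removing a pointer never creates a cycle, so $s_u\geq p_u(\by)+\sum_{e\in\d u}y_e\,p_u(\by)/(1-y_e)$. The derivative is thus at most $-\sum_ey_e/(1-y_e)$, which is that of $\sum_e\ln(1-ty_e)$. This holds at every interior point, and $F(0)=1$. Integrating along the segment from $0$ to $\by$ gives (\ref{eq:F}).
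\end{proof}

\subsection{Long loops}\label{sec:long}

In Sections \ref{sec:long} to \ref{sec:reveal}, $\bx$ satisfies (\ref{hyp}) and $\ell$ is large enough in terms of $\eta$. The letters $K$ and $c$ denote positive constants which depend only on $\eta$ and may change from line to line. We set
\[
\theta=1-2\eta,\qquad\kappa=e^{-\eta^3\ell/2},\qquad\Lambda^*=\Lambda_{3\ell}(\bx)+n\kappa.
\]
Note that $x_f/(1-x_e)\leq\theta$ for all $e$ and $f$.

The weight $\beta(\gamma)$ of a walk is the product of the $\beta_e$ along it. For a non-backtracking walk with edges $e_1,\dots,e_k$,
\[
\beta(\gamma)=\frac{x_{e_1}}{1-x_{e_k}}\prod_{i<k}\frac{x_{e_{i+1}}}{1-x_{e_i}}.
\]
So the non-backtracking walks with a given origin and a given length have total weight at most $2$. Let $\Omega$ be the total weight of the non-backtracking walks of length at most $3\ell$ which repeat a vertex. Each consists of a walk, a simple cycle and another walk. Hence
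\begin{equation}\label{eq:Omega}
\Omega\leq K\ell^3\Lambda_{3\ell}(\bx).
\end{equation}

Let $Q_\bx$ be the symmetric matrix of the quadratic form
\[
Q_\bx(f)=\sum_{e=uv}x_e(f_u-f_v)^2+\sum_vp_v(\bx)f_v^2.
\]

\begin{lemma}\label{lem:heat}
We have $\tr e^{-\ell Q_\bx/4}\leq2n\kappa+\Omega$.
\end{lemma}

\begin{proof}
Define $Q'$ by replacing $x_e$ with $c_e=x_e(1-x_e)/(1-2x_e)$ in the first sum. These are the conductances of the weighted Ihara--Bass formula \cite{wf}. We have $Q_\bx\preceq Q'\preceq Q_\bx/(2\eta)$, so it suffices to bound $\tr e^{-tQ'}$ for $t=\eta\ell/2$. This is the sum of the return probabilities at time $t$ of the walk with jump rates $c_e$ and killing rates $p_v(\bx)$. Lift the walk to the universal cover. A return implies one of three events.

The first is that the lift is back at its origin. Root the cover and apply $(a-b)^2\geq\frac{\eta}{1+\eta}a^2-\eta b^2$ on each edge, with $a$ the value at the parent. A vertex with parent edge $e$ receives in $Q_\bx$ a coefficient at least
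\[
\frac{\eta(1-x_e)}{1+\eta}-\eta x_e\geq\eta^2,
\]
and so does the root. Thus $Q'\succeq\eta^2$ on the cover, and this event has probability at most $e^{-\eta^2t}=\kappa$.

The second is that there are more than $\ell$ jumps. Their number is dominated by a Poisson variable of mean $\ell/4$, so this has probability at most $e^{-\ell/2}\leq\kappa$.

The third is that the lift hits another lift $\tilde v$ of the origin within distance $\ell$. Let $h(u)$ be the weight of the geodesic from $u$ to $\tilde v$. Since $c_e(1-\beta_e)=x_e$ and $c_e(1-1/\beta_e)=x_e-1$, we have $Q'h=0$ outside $\tilde v$. By optional stopping, $h$ bounds the probability of hitting $\tilde v$. The sum over origins and targets is at most $\Omega$.
\end{proof}

From here to the end of Section \ref{sec:reveal}, we also assume that $p_v(\bx)\geq\kappa$ for all $v$.

\begin{lemma}\label{lem:long}
Let $0<s\leq1$, and suppose that $y_e\geq sx_e$ and $p_v(\by)\geq sp_v(\bx)$ for all $e$ and $v$. Then for every matching $M$,
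\[
\sum_{k>\ell/s}\frac{\tr(P^\by_M)^k}{k}\leq\ell^K\Lambda^*.
\]
\end{lemma}

\begin{proof}
Write $P=P^\by_M$ and $J=(I+P)/2$. The traces of the powers of $P$ are non-negative and $\sum_{j\geq k}\frac1j\binom jk2^{-j}=\frac1k$. So the sum is at most $\sum_{j>\ell/s}\tr J^j/j$.

Extend a function $f$ on the states of $P$ to $V$, making it constant on the edges of $M$ and zero on unmatched vertices. Expanding the squares gives $\langle f,(I-P)f\rangle_\pi=Q_\by(f)/2$. Also $\|f\|_\pi^2\leq\frac12\sum_vf_v^2$. By (\ref{eq:pi}), $P$ is a contraction of $L^2(\pi)$, and therefore
\[
\|Jf\|_\pi^2\leq\|f\|_\pi^2-\tfrac12\langle f,(I-P)f\rangle_\pi\leq\|f\|_\pi^2-\tfrac s4Q_\bx(f).
\]
By the min-max principle, the $i$-th largest singular value $\sigma_i$ of $J$ in $L^2(\pi)$ satisfies $\sigma_i^2\leq1-s\lambda_i/2$, where $\lambda_i\geq\kappa$ is the $i$-th smallest eigenvalue of $Q_\bx$. Weyl's inequality gives, for $j>\ell/s$,
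\[
\tr J^j\leq\sum_i\sigma_i^j\leq\tr e^{-jsQ_\bx/4}\leq e^{-(js-\ell)\kappa/4}\tr e^{-\ell Q_\bx/4}.
\]
Finally $\sum_{j>\ell/s}e^{-(js-\ell)\kappa/4}/j\leq K+\ln(1/\kappa)\leq K\ell$. We conclude by Lemma \ref{lem:heat} and (\ref{eq:Omega}).
\end{proof}

\subsection{Short loops}\label{sec:short}

We use the parameters
\[
r=\lceil K_1\ln\ell\rceil,\qquad\rho=\ell^{-K_2},\qquad R=\lceil K_3\ln\ell\rceil,\qquad j=\lfloor R/3\rfloor,
\]
where $K_1,K_2,K_3$ are chosen in this order, each large enough in terms of $\eta$ and of the previous ones. In particular $R\geq2j+r+1$.

Let $X$ be the set of vertices $v$ such that the universal covering map is not injective on the vertices within distance $R$ of a lift of $v$. The ball of radius $R$ around such a vertex contains a cycle of length at most $2R$, whose weight is at least $\eta^{2R}$. As degrees are bounded,
\begin{equation}\label{eq:X}
|X|\leq\ell^K\Lambda^*.
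\end{equation}
If $u\notin X$, at most one non-backtracking walk of length at most $2j$ leads from a given vertex to $u$.

A \emph{probe} is a non-backtracking walk $\gamma=(w_0,u_0,w_1,u_1,\dots,w_k,u_k)$, with $u_i\in U$ and $k\leq\ell$, such that the covering map is injective on the vertices within distance $r$ of a lift of $\gamma$. Its \emph{dimers} are the edges $e_i=w_iu_i$, and we write $f_i=u_iw_{i+1}$. Let
\[
P(\gamma)=\prod_{i<k}\frac{x_{f_i}}{1-x_{e_i}},\qquad q_B(\gamma)=x_{e_0}\prod_{i<k}\frac{x_{e_{i+1}}}{1-x_{f_i}}.
\]
The first quantity is the probability that the alternating walk follows $\gamma$ when the dimers are in the matching. The second is the probability predicted by BP for the presence of the dimers. We have $P(\gamma)q_B(\gamma)\leq\beta(\gamma)$ and $\eta^{\ell+1}\leq q_B(\gamma)\leq1$.

Now let $M$ be an arbitrary random matching, and let $q(\gamma)$ be the probability that it contains the dimers of $\gamma$. Call $\gamma$ \emph{bad} if $q(\gamma)>e^3q_B(\gamma)$, and set
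\[
\Ncal=\sum_{\gamma\ \mathrm{bad}}P(\gamma)q(\gamma).
\]

\begin{lemma}\label{lem:short}
We have $\E L_\bx(M)\leq\ell^K\Lambda^*+\rho\,\Ncal/\ell$.
\end{lemma}

\begin{proof}
Lemma \ref{lem:long} with $s=1$ handles the loops with more than $\ell$ steps. Shorter loops with a state in $X$ contribute at most $\ell|X|$.

Consider any other loop $u_0,\dots,u_k=u_0$. Let $w_i$ be the partner of $u_i$ and let $\gamma_i=(w_0,u_0,\dots,w_i,u_i)$. Let $t$ be the first index for which $\gamma_t$ is not a probe. We have $t\leq k$, and $t>j$ because $u_0\notin X$. Put $\gamma=\gamma_{t-j}$, and let $\Gamma$ be the set of all probes which can arise in this way.

Lift $\gamma_t$ to the cover. Two distinct vertices $a$ and $b$ within distance $r$ of the lift have the same image. By the choice of $t$, we may assume that the point of the lift nearest to $a$ is one of its last two vertices. Since $u_t\notin X$, the vertex $b$ is at distance more than $R$ from the end of the lift. So the point nearest to $b$ belongs to the lift of $\gamma$. This has two consequences.

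First, $u_t$ is within distance $2r+1$ of $\gamma$ in $G$. There are at most $K\ell\eta^{-2r}$ such vertices, and each one outside $X$ is reached in $j$ steps from the end of $\gamma$ with probability at most $\theta^j$. Summing over the steps after time $t$ and over $k\leq\ell$, these loops contribute to $\E L_\bx(M)$ at most
\[
K\ell^2\eta^{-2r}\theta^j\sum_{\gamma\in\Gamma}P(\gamma)q(\gamma)\leq\frac\rho\ell\Big(\Ncal+e^3\sum_{\gamma\in\Gamma}\beta(\gamma)\Big),
\]
provided $K_3$ is large enough.

Second, the geodesic from $b$ to $a$ projects to a walk $\sigma$ counted in $\Omega$. This walk consists of a final segment of $\gamma$ and at most $2j+2r$ other edges, each of weight at least $\eta$. Given $\sigma$, there are at most $K\ell^2$ choices for this segment, and the possible initial parts of $\gamma$ have total weight at most $K\ell$. Hence $\sum_{\gamma\in\Gamma}\beta(\gamma)\leq K\ell^3\eta^{-2j-2r}\Omega\leq\ell^K\Lambda^*$.
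\end{proof}

\subsection{Revealing bad probes}\label{sec:reveal}

The following inequality is the main step of the paper.

\begin{proposition}\label{prop:main}
For every random matching $M$ with marginals $\bm$,
\[
H(M)-T_\bx(\bm)+c\sum_e(m_e-x_e)^2\leq\ell^K\Lambda^*.
\]
\end{proposition}

Before the proof, we write the Bregman divergence of the Bethe entropy as a sum of local terms. Let $\KL_v(\bx'|\by)$ be the relative entropy of the probability vector $((x'_e)_{e\in\d v},p_v(\bx'))$ with respect to the same vector for $\by$. Let $\KL_e(\bx'|\by)$ be the relative entropy between the Bernoulli laws with parameters $x'_e$ and $y_e$. Set
\[
B_v(\bx'|\by)=\KL_v(\bx'|\by)-\frac12\sum_{e\in\d v}\KL_e(\bx'|\by),
\]
so that $\sum_vB_v(\bx'|\by)=T_\by(\bx')-S^B(\bx')$. The term $B_v$ is the Bregman divergence of
\[
\by\mapsto\frac12\sum_{e\in\d v}\big(y_e\ln y_e-(1-y_e)\ln(1-y_e)\big)+p_v(\by)\ln p_v(\by).
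\]
This function is convex on the simplex \cite{von,lel14}, so $B_v\geq0$. Moreover,
\begin{equation}\label{eq:sc}
B_v(\bx'|\by)\geq c\sum_{e\in\d v}(x'_e-y_e)^2\qquad\mbox{if } y_e\leq\tfrac12-\tfrac\eta2\mbox{ for all }e\in\d v.
\end{equation}
Indeed, on the first fraction $\eta/4$ of the segment from $\by$ to $\bx'$, all coordinates are at most $1/2-\eta/4$, and there the Hessian is at least $\eta I$.

\begin{proof}[Proof of Proposition \ref{prop:main}]
\emph{Step 1: the revealed set.} Given $M$, select each bad probe whose dimers are in $M$ independently with probability $\rho P(\gamma)$. Let $\Scal$ be the selected set. By conditional independence, the mutual information $I(M;\Scal)$ is at most the sum of the informations given by the individual probes. With $h$ the binary entropy, $a=\rho P(\gamma)$ and $q=q(\gamma)$, each of these equals $h(qa)-qh(a)\leq qa(1+\ln(1/q))$. Since the probes are bad,
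\begin{equation}\label{eq:info}
I(M;\Scal)\leq\rho\sum_{\gamma\ \mathrm{bad}}P(\gamma)q(\gamma)\Big(\ln\frac1{q_B(\gamma)}-2\Big).
\end{equation}

Call $\gamma\in\Scal$ \emph{isolated} if no other selected probe is within distance $2r$ of it. By (\ref{eq:pi}) and $1/2\leq\pi\leq1$, the powers of $P^\bx_M$ have column sums at most $2$. So the probes which pass through a given vertex and have their dimers in $M$ satisfy $\sum P(\gamma)\leq2(\ell+1)^2$. For $K_2$ large enough it follows that
\begin{equation}\label{eq:iso}
\PP(\gamma\mbox{ is not isolated}\mid\gamma\in\Scal)\leq K\rho\,\ell^3\eta^{-2r}\leq\ell^{-2}.
\end{equation}

In Steps 2 to 4 we fix the value of $\Scal$. Let $\bx'$ be the conditional marginals of $M$ and let $B=T_\bx(\bx')-S^B(\bx')$. By (\ref{eq:sc}),
\begin{equation}\label{eq:l2}
\sum_e(x'_e-x_e)^2\leq KB.
\end{equation}
Fix a constant $r_0$ with $\theta^{r_0}\leq\eta/2$. Let $\Dcal$ be the set of $u\in U$ which are at distance more than $r_0$ from all isolated probes and have an edge with $x'_e>1/2-\eta/4$. By (\ref{eq:l2}), both $|\Dcal|$ and the number of isolated probes are at most $KB$.

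\medskip
\emph{Step 2: the loss of Bethe entropy.} We claim that, for a constant $c_1>0$,
\begin{equation}\label{eq:loss}
(1+K\ell^{-2})B\geq\sum_{\gamma\ \mathrm{isolated}}\ln\frac1{q_B(\gamma)}+c_1|\Dcal|.
\end{equation}
Let $\gamma$ be isolated. Identify the set $V_\gamma$ of vertices within distance $r$ of $\gamma$ with its lift, and consider the tree formed by all edges of the cover which meet this lift. Call an edge \emph{outer} if only one of its ends is in $V_\gamma$. A fractional matching $\by$ defines a Markov field $\nu_\by$ on the edges of this tree, obtained by gluing the local laws at the vertices of $V_\gamma$. Its factorization gives
\[
\sum_{v\in V_\gamma}B_v(\bx'|\by)=\KL(\nu_{\bx'}|\nu_\by)-\frac12\sum_{e\ \mathrm{outer}}\KL_e(\bx'|\by).
\]
The dimers of $\gamma$ are all present with probability $q_B(\gamma)$ under $\nu_\bx$, and with probability one under $\nu_{\bx'}$. Conditioning $\nu_\bx$ on this event gives another Markov field $\nu_{\hat\bx}$, and $\KL(\nu_{\bx'}|\nu_\bx)=\ln(1/q_B(\gamma))+\KL(\nu_{\bx'}|\nu_{\hat\bx})$. Therefore
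\begin{equation}\label{eq:pyth}
\sum_{v\in V_\gamma}B_v(\bx'|\bx)=\ln\frac1{q_B(\gamma)}+\sum_{v\in V_\gamma}B_v(\bx'|\hat\bx)+\frac12\sum_{e\ \mathrm{outer}}\big(\KL_e(\bx'|\hat\bx)-\KL_e(\bx'|\bx)\big).
\end{equation}

We have $\hat x_e=0$ on the edges leaving $\gamma$. If $f$ follows $e$ on a branch going away from $\gamma$, then
\[
\hat x_f-x_f=-(\hat x_e-x_e)\frac{x_f}{1-x_e}.
\]
So on the edges between distances $i$ and $i+1$ from $\gamma$, the numbers $|\hat x_e-x_e|$ are at most $\theta^i$ and have sum at most $2\ell+2$. For $K_1$ large enough, $\sum_{e\ \mathrm{outer}}(\hat x_e-x_e)^2\leq\ell^{-4}$. On an outer edge,
\[
\KL_e(\bx'|\hat\bx)-\KL_e(\bx'|\bx)=\KL_e(\bx|\hat\bx)+(x'_e-x_e)\ln\frac{x_e(1-\hat x_e)}{\hat x_e(1-x_e)}\geq-K|x'_e-x_e|\,|\hat x_e-x_e|.
\]
By Cauchy--Schwarz, the last sum in (\ref{eq:pyth}) is at least $-K\ell^{-2}\big(1+\sum_{e\ \mathrm{outer}}(x'_e-x_e)^2\big)$. The sets $V_\gamma$ are disjoint, so each edge of $G$ occurs at most twice as an outer edge. By (\ref{eq:l2}), these errors add up to at most $K\ell^{-2}B$.

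Now sum (\ref{eq:pyth}) over the isolated probes and add the terms $B_v(\bx'|\bx)$ of the remaining vertices. All the terms $B_v$ are non-negative. At a vertex of $\Dcal$, the reference point, $\hat\bx$ or $\bx$, has coordinates at most $1/2-\eta/2$. By (\ref{eq:sc}) its term is at least a constant $c_1$. This proves (\ref{eq:loss}).

\medskip
\emph{Step 3: a reference point for the conditional law.} Let $\delta=\ell^{-2}$, $\alpha=\min(c_1/8,1/2)$ and $\bar\by=(1-\delta)\bx'+\delta\bx$. Set $y_e=(1-\alpha)\bar y_e$ if $e$ meets $\Dcal$, and $y_e=\bar y_e$ otherwise. By convexity of the relative entropy and (\ref{eq:l2}),
\[
T_{\bar\by}(\bx')-S^B(\bx')\leq\sum_v\KL_v(\bx'|\bar\by)\leq\delta\sum_v\KL_v(\bx'|\bx)=\delta\Big(B+\sum_e\KL_e(\bx'|\bx)\Big)\leq K\delta B.
\]
When we pass from $\bar\by$ to $\by$, the vertex terms of $T$ do not increase. The term of a modified edge increases by at most $2\alpha x'_e+2\alpha\bar y_e$, because $1-\bar y_e\geq(1-x'_e)/2$. Hence
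\begin{equation}\label{eq:ref}
T_\bx(\bx')-T_\by(\bx')\geq(1-K\ell^{-2})B-\tfrac12c_1|\Dcal|.
\end{equation}

\medskip
\emph{Step 4: loops at the new reference point.} We claim that every $M$ in the support of the conditional law satisfies
\begin{equation}\label{eq:loops}
L_\by(M)\leq KL_\bx(M)+\ell^{-2}B+\ell^K\Lambda^*.
\end{equation}
Write $P=P^\by_M$ and $k_0=2\ell^3$. Lemma \ref{lem:long} with $s=\delta/2$ handles the loops with more than $k_0$ steps.

Call $u\in U$ \emph{disturbed} if $|y_e-x_e|>1/k_0$ for some $e\in\d u$. By (\ref{eq:l2}), at most $Kk_0^2B$ vertices are disturbed. The transition probabilities from any other state are at most $1+K/k_0$ times those of $P^\bx_M$. So the loops with at most $k_0$ steps and no disturbed state contribute at most $KL_\bx(M)$.

The remaining loops contribute at most $\sum_{u\ \mathrm{disturbed}}\sum_{k\leq k_0}P^k(u,u)$. The states in $X$ give at most $k_0|X|$. If $u\notin X$, then $P^k(u,u)=0$ for $k\leq j$. For $k>j$ it is at most $\max_{u'}P^j(u',u)$, which is the probability of a single trajectory with $j$ steps. A step from a state $v$ has probability at most
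\begin{itemize}
\item $1-\alpha$, if $v\in\Dcal$;
\item $1-\eta/2$, if $v\notin\Dcal$ is at distance more than $r_0$ from all isolated probes;
\item $\theta$, if $v$ lies on an isolated probe, since then $y_f/(1-y_{e(v)})=x_f/(1-x_{e(v)})$.
\end{itemize}
Every other state is at distance between $1$ and $r_0$ from an isolated probe $\gamma$. The vertices of $\gamma$ are matched to each other, so a run of such states stays in one branch of the tree around $\gamma$. As the walk does not backtrack, the run has at most $r_0$ states. A trajectory with $j$ steps thus has probability at most $(1-c)^{\lfloor j/(r_0+1)\rfloor}$. For $K_3$ large enough, the product of this bound with $Kk_0^3$ is at most $\ell^{-2}$. This proves (\ref{eq:loops}).

\medskip
\emph{Step 5: conclusion.} Let $A=H(M)-T_\bx(\bm)$. Apply Lemma \ref{lem:ent} to the conditional law of $M$ given $\Scal$, with the point $\by$ of Step 3. Since $T_\bx$ is affine, $\E T_\bx(\bx')=T_\bx(\bm)$. Using (\ref{eq:ref}), (\ref{eq:loops}) and Lemma \ref{lem:short}, we get
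\begin{align}
I(M;\Scal)&\geq A+\E\big[T_\bx(\bx')-T_\by(\bx')-L_\by(M)\big]\nonumber\\
&\geq A+\E\big[(1-K\ell^{-2})B-\tfrac12c_1|\Dcal|\big]-K\rho\,\Ncal/\ell-\ell^K\Lambda^*.\label{eq:master}
\end{align}
By (\ref{eq:loss}), (\ref{eq:iso}) and $0\leq\ln(1/q_B(\gamma))\leq K\ell$, the expectation in (\ref{eq:master}) is at least
\[
(1-K\ell^{-2})\,\E\sum_{\gamma\ \mathrm{isolated}}\ln\frac1{q_B(\gamma)}\geq\rho\sum_{\gamma\ \mathrm{bad}}P(\gamma)q(\gamma)\Big(\ln\frac1{q_B(\gamma)}-1\Big).
\]
Comparing with (\ref{eq:info}) gives
\[
A+\rho\,\Ncal\leq K\rho\,\Ncal/\ell+\ell^K\Lambda^*.
\]
Steps 2 to 4, and hence (\ref{eq:master}), also hold if we reveal nothing. In that case the information is zero, $\bx'=\bm$ and $B\geq c_1|\Dcal|$. With (\ref{eq:l2}), this gives
\[
A+c\sum_e(m_e-x_e)^2\leq K\rho\,\Ncal/\ell+\ell^K\Lambda^*.
\]
Add the last two inequalities. For $\ell\geq2K$ the terms in $\Ncal$ can be dropped, and the proposition follows.
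\end{proof}

\subsection{The lower bound}

\begin{proposition}\label{prop:low}
If $\bx\in FM(G)$ and $0<x_e\leq1/2$ for all $e$, then
\[
\ln Z(\bx)\geq\frac1{2400}\sum_C\frac{\beta(C)}{|C|^2}.
\]
\end{proposition}

\begin{proof}
By continuity we may take $\bx$ in the interior of $FM(G)$, which is the matching polytope since $G$ is bipartite. Let $H^*(\bx)$ be the largest entropy of a random matching with marginals $\bx$, and let $\Delta=H^*-S^B$. The Gibbs variational principle and (\ref{eq:T}) give $\ln Z(\bx)\geq\Delta(\bx)$. We bound the radial derivative of $\Delta$ at a point $\bx$ where $p_v=p_v(\bx)\geq s>0$ for all $v$.

The law of maximal entropy is proportional to $\prod_{e\in M}a_e\prod_{v\ \mathrm{unmatched}}p_v$ for some $a_e>0$, and $\d H^*/\d x_e=-\ln(a_e/(p_up_v))$ for $e=uv$. Write $a_e=x_e(1-x_e)e^{-\eps_e}$. Then $\d\Delta/\d x_e=\eps_e$. For a set of edges, $a(\cdot)$ and $x(\cdot)$ denote products and $\eps(\cdot)$ denotes a sum. Let $\Xi$ be the partition function with these weights, and let $\xi(S)=\Xi(G-S)/\Xi(G)$, where the vertices of $S$ are deleted. Since $v$ is unmatched with probability $p_v$, we have $\xi(v)=1$.

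For vertices $u$ and $v$ on opposite sides of a bipartite graph $G'$, the identity of Heilmann and Lieb \cite{hl} states that
\[
\Xi(G')\,\Xi(G'-u-v)-\Xi(G'-u)\,\Xi(G'-v)=\sum_{\gamma}a(\gamma)\,\Xi(G'-\gamma)^2,
\]
where $\gamma$ runs over the paths from $u$ to $v$. Take for $G'$ the graph $G$ without the edge $e=uv$, and multiply by $a_e/\Xi(G)^2$. We get $x_e(1-x_e)-a_e=\sum_{C\ni e}a(C)\xi(C)^2$. So $\eps_e\geq0$ and
\begin{equation}\label{eq:E}
\Ecal:=\sum_ex_e(1-x_e)\eps_e\geq\sum_C|C|\,a(C)\xi(C)^2.
\end{equation}
Let $\Lambda'=\sum_C|C|\beta(C)$. We will show that $\Ecal\geq s^2\Lambda'/25$.

Let $M$ and $M'$ be independent samples of the law of maximal entropy. We define three measures on walks, each of total mass $m=\sum_{u\in U}p_u(1-p_u)$.
\begin{itemize}
\item Under $\mathsf P$, a walk starts from $u\in U$ along $e$ with mass $p_ux_e$. After entering $v$ by an edge $e$, it leaves by $f\neq e$ with probability $x_f/(1-x_e)$, and stops with probability $p_v/(1-x_e)$.
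\item Under $\mathsf D$, from each $u\in U$ unmatched in $M$ and matched in $M'$, we follow the path of $M\triangle M'$.
\item Under $\mathsf N$, a walk starts from each $u\in U$ unmatched in $M$, along $e$ with mass $x_e$. At a vertex of $W$ it follows the edge of $M$, or stops if there is none. At a vertex of $U$ it moves as under $\mathsf P$.
\end{itemize}
Let $\gamma$ be a path from $u$ to $v$, and let $\gamma_1$ and $\gamma_2$ be its edges of odd and even rank. Then
\[
\mathsf P(\gamma)=p_up_v\beta(\gamma),\quad\mathsf D(\gamma)=p_up_v\,a(\gamma)\xi(\gamma)^2,\quad\mathsf N(\gamma)=p_up_v\,x(\gamma)e^{-\eps(\gamma_2)}\xi(\gamma).
\]
Consequently
\[
\frac{\mathsf P(\gamma)+\mathsf D(\gamma)}2\geq\sqrt{\mathsf P(\gamma)\mathsf D(\gamma)}\geq\mathsf N(\gamma)\Big(1-\frac{\eps(\gamma_1)}2\Big).
\]
Given $M$, the walks of $\mathsf N$ carry a total mass at most $x_f$ through an edge $f\notin M$, and at most $\pi(u)=1-x_{e(u)}$ through a matched $u\in U$, counting multiplicities. This follows by induction on the number of steps. Hence $\sum_\gamma\mathsf N(\gamma)\eps(\gamma_1)\leq\Ecal$. Let $\mathsf P^\circ$ and $\mathsf N^\circ$ be the masses of the walks which repeat a vertex. Summing over paths gives $m-\mathsf P^\circ/2\geq m-\mathsf N^\circ-\Ecal/2$, that is,
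\begin{equation}\label{eq:hell}
\mathsf P^\circ\leq2\mathsf N^\circ+\Ecal.
\end{equation}

The walks which start at $u\in C\cap U$ by going around $C$ have $\mathsf P$-mass $p_u\beta(C)(2-x_e-x_f)\geq s\beta(C)$, where $e$ and $f$ are the edges of $C$ at $u$. So $\mathsf P^\circ\geq s\Lambda'/2$.

A walk counted in $\mathsf N^\circ$ goes around an $M$-alternating cycle $C$. Let $P(C)$ be the product of the entries of $P=P^\bx_M$ along $C$, and let $n_M(C)=\sum_{u\in C\cap U}\pi(u)P(C)$. Then
\[
\mathsf N^\circ\leq\E\sum_Cn_M(C)\leq\E\sum_Cn_M(C)e^{-\eps(C\setminus M)/2}+\frac12\E\sum_Cn_M(C)\,\eps(C\setminus M),
\]
where the sums are over alternating cycles. For each of the two ways in which $C$ can alternate, the probability of doing so, multiplied by $P(C)$, is $x(C)e^{-\eps(C\cap M)}\xi(C)$. By Cauchy--Schwarz and (\ref{eq:E}), the first term is thus at most
\[
\sum_C|C|\sqrt{\beta(C)a(C)}\,\xi(C)\leq\sqrt{\Lambda'\Ecal}.
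\]
By (\ref{eq:pi}) we have $\sum_{k\geq0}\pi P^k\leq\pi/s$, so $\sum_{C\ni f}n_M(C)\leq x_f/s$ for $f\notin M$. The second term is thus at most $\Ecal/(2s)$. Now (\ref{eq:hell}) gives $s\Lambda'/2\leq2\sqrt{\Lambda'\Ecal}+2\Ecal/s$, which forces $\Ecal\geq s^2\Lambda'/25$.

We apply this at the points $(1-s)\bx$, for $0<s<1$. There the derivative of $t\mapsto\Delta(t\bx)$ is at least $\Ecal$, and the weight of a cycle $C$ is at least $(1-2s|C|)$ times its weight at $\bx$. Since $\Delta(0)=0$,
\[
\Delta(\bx)\geq\frac1{25}\sum_C|C|\beta(C)\int_0^{1/(2|C|)}s^2(1-2s|C|)\,ds=\frac1{2400}\sum_C\frac{\beta(C)}{|C|^2}.\qedhere
\]
\end{proof}

\subsection{Proofs of the results of Sections \ref{sec:main} and \ref{sec:reg}}

The lower bound of Theorem \ref{th1} follows from Proposition \ref{prop:low}. The upper bounds of Theorems \ref{th1} and \ref{th2} are trivial for bounded $\ell$, since $\ln Z(\bx)\leq|E|\ln4$ and $|E|\leq n/\eta$.

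For large $\ell$, we use Proposition \ref{prop:main} with $\eta/2$ and $\lfloor\ell/3\rfloor$ in place of $\eta$ and $\ell$, and with the corresponding value of $\kappa$. The point $\bx^\circ=(1-\kappa)\bx$ satisfies its assumptions, and $\Lambda_\ell(\bx^\circ)\leq\Lambda_\ell(\bx)$. Let $M$ have law $\mu_\bx$ and marginals $\bm$. We have $\omega_{\bx^\circ}\geq e^{-\kappa n}\omega_\bx$ and $\prod_e(1-x^\circ_e)\leq e^{\kappa n}\prod_e(1-x_e)$. By (\ref{def:Z}) and (\ref{eq:T}),
\[
H(M)-T_{\bx^\circ}(\bm)\geq\ln Z(\bx)-2\kappa n.
\]
Proposition \ref{prop:main} therefore gives
\[
\ln Z(\bx)+c\sum_e(m_e-x^\circ_e)^2\leq\ell^K\big(\Lambda_\ell(\bx)+n\kappa\big).
\]
Both theorems follow, because $\ln Z(\bx)\geq0$ and $\sum_e(x_e-x^\circ_e)^2\leq n\kappa$.

We now prove Corollary \ref{cor}. The point $x_e=1/d$ satisfies (\ref{hyp}) with $\eta=\min(1/d,1/6)$. Here $Q_\bx$ has the eigenvalue zero. Lemma \ref{lem:heat}, which needs no lower bound on the $p_v$, and (\ref{eq:Omega}) then give $\Lambda_\ell\geq c\ell^{-3}$ for $\ell=\lceil K_0\ln n\rceil$ with $K_0$ large enough. This absorbs the term $ne^{-\ell/K}$ and proves (i).

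For (ii), a non-backtracking walk with $g/2-1$ edges is determined by its ends. Hence $c_k\leq nd(d-1)^{k-g/2}$ and $\Lambda_\ell\leq\ell nd(d-1)^{-g/2}$. It remains to take $\ell=\lceil Kg\ln d\rceil$ in Theorem \ref{th1}. The statements about marginals follow from Theorem \ref{th2} with the same choices of $\ell$.

\end{document}
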